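# Communities as spins: counting the metastable states of the meta-network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the effective field theory of Ostilli and Mendes, each of the $n$ communities of a small-world network acts as one spin. We ask when it also *counts* as one, so that the effective equations have at most $2^n$ stable solutions. For communities that interact only through short-cuts, in arbitrary external fields, we prove this optimal bound in two situations. In the first, the pure graphs are isolated sites or ferromagnetic chains, the short-cuts have any sign, and the $n$ eigenvalues that define the critical surface are all at least 1. This threshold cannot be lowered. In the second, the temperature is arbitrary, the pure graphs are isolated sites, and the short-cuts are ferromagnetic and either hierarchical or dominated by the internal ones. For hierarchical short-cuts we also obtain exponential bounds for ferromagnetic chains and finite clusters, in terms of their Lee–Yang singularities. Some hypotheses are necessary: general ferromagnetic short-cuts can give exponentially more than $2^n$ states, and two communities with suitable ferromagnetic pure graphs can have arbitrarily many.

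## 1. Introduction

A network divided into $n$ communities can be viewed, on a coarser scale, as a meta-network with $n$ nodes. Ostilli and Mendes [1, 2] gave this picture a thermodynamic meaning. They placed an Ising model on an arbitrary *pure graph*, added random short-cuts, and derived effective equations in which a whole community takes the place of a single spin. They also pointed out that the number of metastable states can be exponential in $n$.

Since $n$ spins have $2^n$ configurations, it is natural to ask when a meta-network has at most $2^n$ metastable states. The equations give no obvious answer, because the magnetizations are continuous and two states may share all their signs.

For communities without internal structure, the same equations describe networks of graded neurons [3]. Their equilibria have been studied for small networks [4, 5] and in the high-gain limit [6]. One finds $2^n$ stable states when the coupling is weak enough for each unit to remain bistable whatever the others do [7, 8]. At stronger coupling there are numerical counts for related block models [9, 10], and for specially designed double wells the coupling can create new minima [11]. Khovanskii's theory [12] applies to all couplings, but gives a bound of order $2^{O(n^2)}$.

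Here we prove the bound $2^n$, for every $n$, on large regions of parameters that are not perturbative. Section 3 treats short-cuts of either sign by a convexity argument. Section 4 treats ferromagnetic short-cuts at all temperatures. There we make the external field complex and count solutions in a strip, where their number does not change as the communities are decoupled. Section 5 shows what happens when the hypotheses are dropped.

## 2. The model and its metastable states

Community $l$ contains a fraction $\alpha_l>0$ of the sites, and no bond of the pure graph joins different communities. Let $m_{0,l}(z)$ be the magnetization of its pure model in the dimensionless field $z$. We consider three kinds of pure graph.

- *Isolated sites:* $m_0(z)=\tanh z$.
- *A ferromagnetic chain:* $m_0(z)=\sinh z/\sqrt{\sinh^2z+a^2}$, where $a=e^{-2\beta J_0}\in(0,1)$. The value $a=1$ gives isolated sites.
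- *Finite ferromagnetic clusters* of finitely many shapes: $m_0=\sum_j\pi_jZ_j'/(s_jZ_j)$. Here shape $j$ has $s_j$ sites and partition function $Z_j(z)$, and covers a fraction $\pi_j$ of the community.

In each case $m_0$ is an odd analytic bijection from $\mathbb R$ to $(-1,1)$ with positive derivative.

The ferro-like equations of [1] are

$$
m_l=m_{0,l}(z_l),\qquad z=Km+h,\qquad K_{lk}=c^{(l,k)}\!\int d\mu^{(l,k)}(J)\tanh\beta J. \tag{1}
$$

Here $c^{(l,k)}$ and $\mu^{(l,k)}$ are the connectivities and coupling laws of the short-cuts, and $\beta$ is absorbed in $h\in\mathbb R^n$. The balance condition reads $\alpha_lK_{lk}=\alpha_kK_{kl}$, and every real matrix satisfying it can occur. The solutions of (1) are the critical points of

$$
L(m)=\sum_l\alpha_l\int_0^{m_l}m_{0,l}^{-1}(x)\,dx-\frac12\sum_{l,k}\alpha_lK_{lk}m_lm_k-\sum_l\alpha_lh_lm_l .
$$

For fully connected short-cuts, $L$ is the exact free energy at fixed magnetizations. At finite connectivity it is an effective one. All our statements concern the system (1).

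Put $\alpha=\mathrm{diag}(\alpha_l)$ and $\chi(z)=\mathrm{diag}(m_{0,l}'(z_l))$. At a solution, the Hessian of $L$ is $\alpha(\chi^{-1}-K)$. We call the solution *non-degenerate* if this matrix is invertible. We call it a *metastable state* if the matrix is positive definite, that is, if all eigenvalues of $\chi K$ are less than 1. Global minima are not excluded.

In all the theorems below, $K$ has non-negative entries or positive eigenvalues. The definition then agrees with stability under iteration of (1), which is the criterion of [2].

We shall often use *persistence*: by the implicit function theorem, any finite set of non-degenerate solutions survives a small $C^1$ change of the equations, and metastable states remain metastable.

## 3. The meta-network beyond its critical surface

The critical surface of [1] is $\det(1-\chi(0)K)=0$. It has one sheet for each eigenvalue of $\chi(0)K$. Once all the sheets have been reached, a state is determined by its signs.

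**Theorem 1.** *Let each pure graph consist of isolated sites or be a ferromagnetic chain. Suppose that all eigenvalues of $\chi(0)K$ are at least 1. Then, for every $h$, no metastable state has a zero component, and distinct metastable states have distinct sign patterns. In particular there are at most $2^n$ of them.*

Weakly coupled bistable communities attain the bound. As an example with negative short-cuts, the three communities in Fig. 3 of [1] have eigenvalues $3.5\beta$, $3.5\beta$ and $2\beta$, so the theorem applies for all $T\le2$.

*Proof.* Consider first one community. The derivative of $m_0^{-1}$ is

$$
D(m)=\frac{a}{(1-m^2)\sqrt{1-(1-a^2)m^2}} .
$$

Put $f(m)=m_0^{-1}(m)-am$. This is an odd increasing bijection from $(-1,1)$ to $\mathbb R$, and $f'=D-a$ vanishes only at 0. Let $\phi=f^{-1}$. We claim that $\phi'$ is convex on each of the half-lines $u>0$ and $u<0$.

Since $\phi'''=(3f''^2-f'f''')/f'^5$, it suffices to show that

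$$
(D-a)D''\le3D'^2\qquad(0<m<1). \tag{2}
$$

Write $\ell=\log D$ and $\omega=1-a/D$. The formula for $D$ gives

$$
\ell'\ge\frac{2m}{1-m^2},\qquad 0\le\ell''\le\frac{3(1+m^2)}{(1-m^2)^2},\qquad 0\le\omega\le1-(1-m^2)^{3/2}\le\min\{1,\tfrac32m^2\}.
$$

Treating $m^2\le2/3$ and $m^2\ge2/3$ separately, one finds $3(1+m^2)\min\{1,\frac32m^2\}\le8m^2$. Hence $\omega\ell''\le2\ell'^2$, and

$$
(D-a)D''=D^2\omega(\ell''+\ell'^2)\le3D^2\ell'^2 .
$$

This is (2).

Now let $B=\alpha(K-\chi(0)^{-1})$, where $\chi(0)^{-1}=\mathrm{diag}(a_l)$. The hypothesis says that the symmetric matrix $B$ is positive semidefinite. With $u_l=f_l(m_l)$, Eq. (1) becomes $\alpha u=Bm+\alpha h$, and metastability becomes

$$
\mathrm{diag}\big(\alpha_lf_l'(m_l)\big)\succ B .
$$

This forces $m_l\ne0$ for all $l$. With $X(u)=\mathrm{diag}(\phi_l'(u_l)/\alpha_l)$, it is equivalent to $B^{1/2}X(u)B^{1/2}\prec1$.

Let $m$ and $\hat m$ be metastable states with the same signs. The segment from $\hat u$ to $u$ lies in an open orthant, and

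$$
m-\hat m=\bar XB(m-\hat m),\qquad \bar X=\int_0^1X\big(\hat u+s(u-\hat u)\big)\,ds. \tag{3}
$$

By convexity $\bar X\preceq\frac12(X(u)+X(\hat u))$, so $B^{1/2}\bar XB^{1/2}\prec1$. By (3), this matrix fixes the vector $B^{1/2}(m-\hat m)$, which must therefore vanish. Then (3) gives $m=\hat m$. ∎

## 4. The ferromagnetic meta-network at any temperature

We call $K$ *hierarchical* if

$$
K_{lk}=\alpha_k\sum_{G\ni l,k}\kappa_G,\qquad\kappa_G\ge0, \tag{4}
$$

where $G$ runs over a family of sets of communities, any two of which are nested or disjoint. This describes groups within groups, with short-cuts more likely between closer relatives, as in the assortative case of [13].

We call $K$ *internally dominated* if

$$
K_{lk}\ge0,\qquad K_{ll}>0,\qquad\sum_{k\ne l}\frac{K_{lk}}{K_{kk}}\le1\quad\text{for every }l. \tag{5}
$$

Suppose that all short-cuts have the same ferromagnetic coupling law. Then $K$ is proportional to the matrix of connectivities, and neither condition depends on the temperature. In that case (5) holds whenever the total external connectivity of each community is at most the smallest internal connectivity. With equal sizes, the examples $\boldsymbol c_1$, $\boldsymbol c_2$ and $\boldsymbol c_5$ of [1] and their positive multiples satisfy (4).

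We attach two integers $e$ and $p$ to each pure graph. For finite clusters, the zeros of the $Z_j$ are purely imaginary by the Lee–Yang theorem [14]. We put $e=1$ and let $p$ be the number of distinct zeros $i\theta$ with $0<\theta\le\pi/2$. Thus $p=1$ for isolated sites and for identical dimers. For a chain we put $e=2$ and $p=1$, which counts the Lee–Yang edge $i\arcsin a$.

**Theorem 2.** *Let $h$ be arbitrary.*

*(a) If $K$ is hierarchical and each pure graph is of one of the three kinds in Section 2, then (1) has at most $\prod_l(e_l+p_l)$ metastable states and at most $\prod_l(e_l+2p_l)$ non-degenerate solutions.*

*(b) If $K$ is internally dominated and the pure graphs consist of isolated sites, then (1) has at most $2^n$ metastable states.*

For sites or identical dimers, (a) gives $2^n$ states and $3^n$ solutions. Uncoupled bistable communities attain both numbers. For chains, (a) gives $3^n$ states and $4^n$ solutions.

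We use the following standard property of the degree of holomorphic maps [15].

> Let $\Omega\subset\mathbb C^n$ be a bounded domain. Let $F_s$, $0\le s\le1$, be a continuous family of maps into $\mathbb C^n$, holomorphic near $\overline\Omega$ and without zeros on $\partial\Omega$. Then $F_s$ has finitely many zeros in $\Omega$, each of positive multiplicity, and their total multiplicity is independent of $s$.

Selecting physical solutions by the sign of their imaginary part is familiar from random matrix theory, where it yields uniqueness [16]. Here it yields a count.

*Proof.* By persistence we may replace $K$ by $K+\delta1$ with $\delta>0$ small. In case (b), the sums in (5) are then strictly less than 1.

*Step 1: the inverse of a hierarchical matrix.* In case (a), the matrix $A=K^{-1}$ exists and satisfies

$$
A_{lk}\le0\quad(l\ne k),\qquad\sum_kA_{lk}>0. \tag{6}
$$

This is a known property of ultrametric matrices [17], and we recall its proof. Write $K=W\alpha$. It suffices to prove (6) for $W^{-1}$. Start from $W=\delta\alpha^{-1}$ and add the terms $\kappa_G\mathbf 1_G\mathbf 1_G^T$ in order of increasing $|G|$.

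When $G$ is reached, the current $W$ has no entries between $G$ and its complement. Therefore $v=W^{-1}\mathbf 1_G$ equals the vector of row sums of $W^{-1}$ on $G$, and vanishes elsewhere. The new inverse is

$$
W^{-1}-\frac{\kappa_G\,vv^T}{1+\kappa_G\mathbf 1^Tv}.
$$

Its off-diagonal entries are still non-positive. Its row sums on $G$ have been divided by $1+\kappa_G\mathbf 1^Tv$, and the others are unchanged. This proves (6).

*Step 2: complex equations.* For each pure graph, $m_0^e$ is a real rational function of $e^{2z}$, finite at $0$ and $\infty$. All its poles in $z$ are simple and purely imaginary. Those in the strip $|\mathrm{Im}\,z|\le\pi/2$ are $\pm i\vartheta_1,\dots,\pm i\vartheta_p$, with $\vartheta_j>0$. Put

$$
q(z)=\prod_{j=1}^p(z^2+\vartheta_j^2),\qquad r=q\,m_0^e .
$$

These functions are holomorphic near the closed strip and have no common zero there. So $q(z)w^e=r(z)$ implies $w^e=m_0^e(z)$. This has two consequences:

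- (P1) If $\mathrm{Im}\,z\in\{0,\pm\pi/2\}$, then $w$ is real.
- (P2) If $|\mathrm{Re}\,z|\ge1$, then $|w|\le C$, where $C$ depends only on the pure models.

For (P1), note that $e^{2z}$ is real on these lines. For a chain one also needs $m_0^2\ge0$ there. This is clear on the real axis, and at $z=x\pm i\pi/2$ we have $m_0^2=\cosh^2x/(\cosh^2x-a^2)>0$.

Fix $\theta_*\in\{0,-\pi/2\}$ and $\eta\in(\theta_*,\pi/2)$, and let $\zeta=h+i\eta\mathbf 1$. Define

$$
F_l(z)=q_l(z_l)\,w_l^{e_l}-r_l(z_l),\qquad w=K^{-1}(z-\zeta). \tag{7}
$$

We write $\theta_l=\mathrm{Im}\,z_l$ and count the zeros of $F$ in

$$
S=\{z\in\mathbb C^n:\theta_*<\theta_l<\pi/2\text{ for all }l\}.
$$

*Step 3: decoupling in case (a).* Let $\rho>0$ be the smallest row sum of $A$, and take $\Lambda\ge\rho$. Replace $K^{-1}$ in (7) by $A_s=(1-s)A+s\Lambda1$. Each $A_s$ satisfies (6), with row sums at least $\rho$.

Let $z\in\overline S$ be a zero. If $\theta_l=\pi/2$, then $\theta_l$ is the largest imaginary part, and

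$$
\mathrm{Im}\,w_l=\sum_k(A_s)_{lk}(\theta_k-\eta)\ge\rho\,(\pi/2-\eta)>0 .
$$

If $\theta_l=\theta_*$, then similarly $\mathrm{Im}\,w_l\le\rho(\theta_*-\eta)<0$. Both contradict (P1), so no zero lies on $\partial S$.

Next choose $l$ to maximize $|\mathrm{Re}\,z_l-h_l|$. By (6), $|w_l|\ge\rho\,|\mathrm{Re}\,z_l-h_l|$. By (P2), the maximum is therefore at most $\max\{1+\|h\|_\infty,C/\rho\}$. Thus all zeros lie in a bounded part of $S$, independent of $s$ and $\Lambda$, and their total multiplicity is constant in $s$.

At $s=1$ the equations separate:

$$
q_l(z_l)(z_l-\zeta_l)^{e_l}=\Lambda^{-e_l}r_l(z_l).
$$

Take $\Lambda$ large and apply Rouché's theorem on a rectangle slightly larger than the range of $z_l$. The $l$-th equation has at most $e_l+p_l$ roots there if $\theta_*=0$, and at most $e_l+2p_l$ if $\theta_*=-\pi/2$, counted with multiplicity. The number of zeros of (7) in $S$ is at most the corresponding product.

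With $\theta_*=-\pi/2$ and $\eta=0$, every real solution of (1) is such a zero. This proves the second bound in (a).

*Step 4: decoupling in case (b).* Take $\theta_*=0$. Write $K=(1+P)\Delta$, where $\Delta$ is the diagonal part of $K$. The matrix $P$ has non-negative entries and row sums at most some $\varrho<1$. Replace $K$ in (7) by $(1+sP)\Delta$, with $0\le s\le1$. At a zero in $\overline S$ we have

$$
z-\zeta=(1+sP)y,\qquad y_l=\Delta_{ll}\tanh z_l .
$$

In the closed strip $\mathrm{Im}\tanh z_l\ge0$. Hence $\theta_l\ge\eta>0$ and $0\le\mathrm{Im}\,y_l\le\pi/2-\eta$ for all $l$. If $\theta_l=\pi/2$, then $y_l$ is real, and we get $\pi/2-\eta\le\varrho(\pi/2-\eta)$, which is impossible. So no zero lies on $\partial S$.

If $l$ maximizes $|\mathrm{Re}\,y_l|$, then $|\mathrm{Re}\,z_l-h_l|\ge(1-\varrho)|\mathrm{Re}\,y_l|$. Together with (P2), this bounds $y$, and hence $z$, uniformly in $s$. The total multiplicity is thus the same as for $K=\Delta$. Step 3 applies to that matrix and gives at most $2^n$ zeros.

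*Step 5: metastable states enter the upper strip.* Let $z$ be the field vector of a metastable state. For small $\eta$ it continues to a solution $z(\eta)$ of (1) with external field $h+i\eta\mathbf 1$.

The matrix $K\chi$ has non-negative entries, so its spectral radius is one of its eigenvalues and is less than 1. Consequently

$$
\frac{d}{d\eta}\mathrm{Im}\,z(\eta)\Big|_{\eta=0}=(1-K\chi)^{-1}\mathbf 1=\sum_{j\ge0}(K\chi)^j\mathbf 1\ge\mathbf 1 .
$$

For small $\eta>0$, any finite set of metastable states therefore gives as many distinct zeros of (7) in $S$, with $\theta_*=0$. Steps 3 and 4 bound their number. ∎

### The Landau limit

Near the point $K=1$, where all sheets of the critical surface meet for isolated sites, the free energy reduces to a quartic one,

$$
U(x)=\sum_{l=1}^nb_lx_l^4-\tfrac12x^TBx-g\cdot x,\qquad b_l>0,\quad B=B^T. \tag{8}
$$

Every such $U$ arises in this way. First rescale the coordinates so that $b_l=1/12$. This preserves the signs of the entries of $B$ and of its eigenvalues. Then take $n$ equal communities of isolated sites with

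$$
K=1+\tau^2B,\qquad h=\tau^3g. \tag{9}
$$

As $\tau\to0$, we have $n\tau^{-4}L(\tau x)\to U(x)$ in $C^2$ on compact sets. Hence any finite set of non-degenerate local minima of $U$ gives as many metastable states. If $B_{lk}\ge0$ for $l\ne k$, then (9) satisfies (5) for small $\tau$, and Theorem 2(b) gives the following.

**Corollary.** *A $\phi^4$ energy (8) with ferromagnetic couplings, of any strength, on any graph and in any fields, has at most $2^n$ non-degenerate local minima.*

## 5. Meta-networks with more states than spins

**Theorem 3.** *Let $M$ be a positive integer.*

*(i) Two identical communities, whose pure graphs are unions of finite ferromagnetic paths, can have at least $M$ metastable states in zero field. One can take $K$ to be a positive multiple of $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, with both eigenvalues of $\chi(0)K$ greater than 1.*

*(ii) For all large $n$ and every $\varepsilon\in(0,1)$, there are $n$ equal communities of isolated sites, in suitable fields, with at least $M2^n$ metastable states, such that $\|K-1\|<\varepsilon$ and at most one eigenvalue of $K$ is below 1.*

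*(iii) For even $n\to\infty$, there are $n$ equal communities of isolated sites, in suitable fields, with all $K_{lk}\ge0$ and at least $(2-o(1))2^n$ metastable states.*

Part (i) shows that Theorems 1 and 2 must depend on the pure graphs. Part (ii) shows that the threshold in Theorem 1 is sharp, and that absolute values cannot replace positivity in (5). Part (iii) shows that positivity alone is insufficient.

Taking disjoint copies of one example from (ii) or (iii), and adding uncoupled bistable communities, gives at least $\gamma^n$ states for all large $n$, with a constant $\gamma>2$. In (ii), each copy then contributes one eigenvalue below 1.

### Two communities: proof of (i)

Fix $0<t_1<\dots<t_{2M}<1/2$, and put

$$
G_s(t)=\tanh(s+st)-\tanh(s-st).
$$

We claim that the vectors $(G_s(t_j))_j$, $s>0$, together with $\pm(t_j)_j$, generate $\mathbb R^{2M}$ as a convex cone. Otherwise there is a vector $\xi\ne0$ with $\sum_j\xi_jt_j=0$ and $\sum_j\xi_jG_s(t_j)\ge0$ for all $s>0$.

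By scaling, $\int_0^\infty(sz-\tanh sz)s^{-3}ds=C_0z^2$ for $z>0$, with $C_0$ finite. It follows that

$$
\int_0^\infty\sum_j\xi_jG_s(t_j)\,\frac{ds}{s^3}=-4C_0\sum_j\xi_jt_j=0 .
$$

So the integrand vanishes identically. Since $G_s(t)\sim2e^{-2s(1-t)}$ as $s\to\infty$, this forces $\xi=0$, and the claim follows.

There is therefore a finite sum $g(z)=\lambda z+\sum_ib_i\tanh(s_iz)$, with $b_i,s_i>0$, such that

$$
\Gamma(t)=g(1+t)-g(1-t)
$$

has sign $(-1)^{j+1}$ at $t_j$. By Sard's theorem applied to $\Gamma(t)/t$, a small change of $\lambda$ makes all zeros in $[t_1,t_{2M}]$ simple. At least $M$ of them have $\Gamma'<0$.

Let $f(z)=1+z+\epsilon g(z)$ on $[1/2,3/2]$, extended as an odd function to the opposite interval. Let $K_*=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. For $z=(r+t,\,t-r)$ and $\epsilon>0$, the equations $z=K_*f(z)$ are equivalent to

$$
r=1+\frac\epsilon2\big(g(r+t)+g(r-t)\big),\qquad g(r+t)=g(r-t).
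$$

By the implicit function theorem at $\epsilon=0$, each simple zero of $\Gamma$ gives a solution for small $\epsilon$. The eigenvalues of $\mathrm{diag}(f'(z_l))K_*$ there are

$$
\tfrac12+O(\epsilon)\qquad\text{and}\qquad1+\tfrac\epsilon2\Gamma'(t)+O(\epsilon^2).
$$

Fix $\epsilon$ small enough that $M$ of these solutions are stable and $1+\epsilon\lambda>0$.

It remains to realize $f$ by a pure graph. In

$$
f(z)=1+(1+\epsilon\lambda)z+\epsilon\sum_ib_i\tanh(s_iz),
$$

replace the constant term by $\tanh(Rz)$ and the linear factor $z$ by $R\tanh(z/R)$, with $R>2$ a large integer. Also replace the $s_i$ by nearby rationals. The $M$ stable solutions persist, and both eigenvalues of $f'(0)K_*$ are now at least $R/2>1$.

Rescaling $z$ and $f$ multiplies $K_*$ by a positive constant and leaves these eigenvalues unchanged. We may thus assume that $f=\sum_i\pi_i\tanh(n_iz)$, with positive integers $n_i$ and $\sum_i\pi_i=1$. Let a fraction $\pi_i$ of the sites lie on paths with $n_i$ sites. As $\beta J_0\to\infty$, the magnetization of this pure graph tends to $f$ in $C^1$ on compact sets. Persistence completes the proof. ∎

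### One eigenvalue below 1: proof of (ii)

Here and in (iii) we average over the two branches of many bistable units, as in the mean-field theory of such units [18].

*A polynomial with many minima.* Let $d=2M+1$. For $v=(t,y)\in\mathbb R\times\mathbb R^d$, put

$$
V(v)=t^2(1-t)^2+\sum_{j=1}^d\Big[y_j^3-3y_j\big((t-j)^2+\delta\big)-2(t-j)^3\Big].
$$

This is $t^4$ plus a polynomial of degree three. For fixed $t$ and $\delta>0$, it has a non-degenerate local minimum in $y$ at $y_j=\sqrt{(t-j)^2+\delta}$. As $\delta\to0$, the value there converges in $C^2([0,d+1])$ to

$$
t^2(1-t)^2-4\sum_{j=1}^d(t-j)_+^3=\{t\}^2(1-\{t\})^2,
$$

where $\{t\}$ is the fractional part. The limit has non-degenerate minima at $t=1,\dots,d$. We fix $\delta$ so that $V$ has at least $d$ non-degenerate local minima.

*Producing the cubic terms.* For $|u|<2/(3\sqrt3)$, let $x_\pm(u)$ be the two local minima of $x^4/4-x^2/2-ux$, with values $-\psi_\pm(u)$. Put $\Psi=(\psi_++\psi_-)/2$. The function $\Psi''$ is positive and diverges at the ends of the interval, so $\Psi'''(u_0)\ne0$ for some $u_0$.

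Cubes of linear forms span the cubic forms, and real coefficients can be absorbed in the cubes. Hence the homogeneous cubic part of $V$ can be written as

$$
-\tfrac16\Psi'''(u_0)\sum_{j=1}^\nu\lambda_j(v)^3
$$

with linear forms $\lambda_j$. Let $u_j(v)=u_0+\sigma\lambda_j(v)$. By Taylor's formula, there are quadratic polynomials $Q_\sigma$ such that

$$
V_\sigma(v)=t^4+Q_\sigma(v)-\sigma^{-3}\sum_{j=1}^\nu\Psi(u_j(v)) \tag{10}
$$

tends to $V$ in $C^2$ on compact sets as $\sigma\downarrow0$. Fix $\sigma$ so that $V_\sigma$ has $d$ non-degenerate local minima. Evaluating the Hessian at one of them and using $\Psi''>0$, we see that $Q_\sigma$ is strictly convex in $y$.

*The quartic energy.* Introduce $\nu k$ further variables, and set

$$
\widetilde U(v,x)=t^4+Q_\sigma(v)+\frac1{k\sigma^3}\sum_{j=1}^\nu\sum_{i=1}^k\Big(\frac{x_{ji}^4}4-\frac{x_{ji}^2}2-u_j(v)x_{ji}\Big).
$$

Choose a sign for each pair $(j,i)$, and put $x_{ji}$ on the corresponding branch $x_\pm(u_j(v))$. This gives (10) with $\Psi$ replaced in the $j$-th term by $\pi_j\psi_++(1-\pi_j)\psi_-$, where $\pi_j$ is the fraction of plus signs in group $j$.

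The $d$ minima persist when all $\pi_j$ lie in a fixed neighbourhood of $1/2$. By the law of large numbers, this holds for a fraction $1-o(1)$ of the sign choices as $k\to\infty$. The Hessian in $x$ is positive on the branches. Hence $\widetilde U$ has at least $(d-o(1))2^{\nu k}$ non-degenerate local minima.

Finally, $\widetilde U$ is a strictly convex quadratic function of $y$, and its minimizer is affine in $(t,x)$. Eliminating $y$ preserves the non-degenerate minima. Up to a constant, it leaves an energy of the form (8) in $n=\nu k+1$ variables, with at least $(d/2-o(1))2^n\ge M2^n$ such minima.

On the hyperplane $t=0$ the quadratic part of this energy is negative definite, so $B$ has at most one negative eigenvalue. Other large values of $n$ are reached by adding uncoupled double wells. The scaling (9) now proves (ii). ∎

### Ferromagnetic short-cuts: proof of (iii)

For large $\kappa$ and $|u|\le3$, let $\phi_\pm(u)$ be the solutions of $m=\tanh(\kappa m+u)$ near $\pm1$. As $\kappa\to\infty$, uniformly in $u$,

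$$
1\mp\phi_\pm(u)\sim2e^{-2\kappa\mp2u},\qquad\phi_\pm'(u)=\frac{1-\phi_\pm^2}{1-\kappa(1-\phi_\pm^2)}\sim4e^{-2\kappa\mp2u}.
$$

The function $\bar\phi=(\phi_++\phi_-)/2$ is odd. With $\lambda=2/\bar\phi(2)>0$ we obtain

$$
\lambda^2\bar\phi'(0)\bar\phi'(2)\longrightarrow\frac{16\cosh4}{\sinh^24}<0.6 .
$$

Fix $\kappa$ so that the left side is less than 1. Then the system

$$
u=2+\lambda\bar\phi(v),\qquad v=-2+\lambda\bar\phi(u) \tag{11}
$$

has the two non-degenerate solutions $(2,0)$ and $(0,-2)$.

Divide $n=2k$ equal communities into halves $H_1$ and $H_2$, with fields $+2$ and $-2$. Put $K_{ll}=\kappa$, give each pair in different halves the coupling $\lambda/k$, and set the remaining entries to zero. Choose a branch $\phi_\pm$ for each community, and let $\Phi_1$ and $\Phi_2$ be the averages of the chosen branches over the two halves.

For a fraction $1-o(1)$ of the $2^n$ choices, both solutions of (11) persist as solutions of

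$$
u=2+\lambda\Phi_2(v),\qquad v=-2+\lambda\Phi_1(u),
$$

with $\vartheta^2:=\lambda^2\Phi_1'(u)\Phi_2'(v)<1$. Evaluating the chosen branches at $u$ on $H_1$ and at $v$ on $H_2$ gives a solution of (1). All these solutions are distinct.

Let $\phi_l'>0$ be the derivative of the branch of community $l$. By the Cauchy–Schwarz inequality, the Hessian form of $nL$ satisfies

$$
\sum_l\frac{\xi_l^2}{\phi_l'}-\frac{2\lambda}k\Big(\sum_{l\in H_1}\xi_l\Big)\Big(\sum_{l\in H_2}\xi_l\Big)\ge(1-|\vartheta|)\sum_l\frac{\xi_l^2}{\phi_l'} .
$$

All these solutions are therefore metastable. ∎

## 6. Conclusions

Within the effective theory of [1], communities of isolated sites count as single spins in two broad regimes. One lies beyond the last sheet of the critical surface, for short-cuts of any sign, and there chains behave in the same way. The other consists of hierarchical or internally dominated ferromagnetic meta-networks, at any temperature. Outside these regimes the count can fail, and a single eigenvalue slightly below 1 is enough. For arbitrary pure graphs no bound in terms of $n$ alone exists, but for finite clusters with hierarchical short-cuts the Lee–Yang zeros supply one.

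We have not determined whether the bound $3^n$ for hierarchical chains, or the constant 1 in (5), is optimal. We also leave open how the counts change when the effective equations are replaced by the exact theory at finite connectivity.
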